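# When Is the Optimal Average Age Half the Optimal Peak Age? An Asymptotic Characterization under General Interference Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wireless network with general interference constraints, the optimal average age of information lies between one half of the optimal peak age and the optimal peak age itself. We determine when the lower end of this range is attained. We consider single-hop links with active sources, and channels that are i.i.d. over time, with known statistics and unknown current state. We prove that, along any sequence of networks, the ratio of optimal average age to optimal peak age tends to $1/2$ uniformly in the channel statistics if and only if, for every fixed $p$, keeping a random $p$ fraction of the links multiplies the expected optimal peak age by $(1+o(1))p^2$. Here, the link weights vary in proportion to the success probabilities, so that the optimal peak age stays fixed. Sufficiency is proved by an explicit policy, whose guarantee does not depend on the network size or on how heterogeneous the links are. As interference grows, this policy is asymptotically optimal under one-hop interference and under one or two matroid constraints. For a planar signal-to-interference model with uniform power, the same holds at most decoding thresholds, provided interference grows faster than the logarithm of the ratio of link lengths.

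## I. Introduction

Age of information (AoI) measures how stale the newest update at a destination is [1]. Peak age depends only on how often updates are delivered, whereas average age also depends on how evenly they are spaced. A link that delivers exactly once every $T$ slots has an average age of about $T/2$. If it delivers at the same rate in a memoryless fashion, its average age is $T$.

This factor of two runs through the theory of scheduling under general interference constraints. In [2], the optimal peak age $P$ was shown to be the value of a convex program, and the optimal average age was shown to lie between $P/2$ and $P$. A stationary policy attains the upper end. Talak, Kadota, Karaman, and Modiano [3] proposed policies that space deliveries more evenly, and proved a factor 4 guarantee for their age-based policy. In their simulations, with at most $K$ links active per slot, the average age came much closer to the lower bound when interference was high.

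Sharper results are known when the only constraint is on the number of active links. These include guarantees for Max-Weight and index policies [4], asymptotic optimality results for Whittle's policy with a fixed number of link classes [5], and an approximation scheme for reliable broadcast channels [6]. For general constraints, however, the best guarantee that we know of is still a factor of two. Recent work on networks with several access points also obtains constant factors [7].

In this paper, we characterize the networks in which the lower bound $P/2$ is asymptotically tight for all channel statistics. High interference alone does not suffice. The exact condition is that the optimal peak age scales quadratically when links are deleted at random (Theorem 1). A question about a high-dimensional control problem thus becomes a question about the convex program of [2]. We verify the condition for one-hop and matroid constraints under high interference, and a relaxed form of it for a signal-to-interference model.

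Two difficulties arise. Links that are activated together are reset together, so the set of links waiting for service is correlated. Also, the delivery periods may span arbitrarily many time scales. Our main tool is a coupling lemma: the union of many independent, sparse, high-entropy random sets is close to a set with independent elements. We use it in both directions of the proof.

Several ingredients have precedents. The coupling is sequential, as in Marton's transportation method [8], and its hypothesis is related to spread measures [9]. Serving small random portions in turn recalls Rödl's nibble [10]. We separate time scales by shifting [11], and our simulated successes are similar in spirit to the virtual process of [12].

## II. System Model

We use the model of [2], [3]. There is a finite set $E$ of links and a collection $\mathcal A$ of feasible activation sets, which contains all singletons and is closed under taking subsets. We write $\mathcal F$ for the convex hull of the indicator vectors of these sets.

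Let $U_e(t)\in\{0,1\}$ indicate that link $e$ is activated in slot $t$, and let $S_e(t)\in\{0,1\}$ be its channel state. The channel vectors are i.i.d. over time, with $\gamma_e=\mathbb P[S_e(t)=1]>0$. For definiteness, channels are independent across links, although no proof uses this. A *delivery* occurs when $U_e(t)S_e(t)=1$. Ages start at $A_e(0)=1$ and satisfy
$$A_e(t+1)=1+\big(1-U_e(t)S_e(t)\big)A_e(t).$$

For a vector $y$ and a set $B$, we write $y(B)=\sum_{e\in B}y_e$. Vectors are divided coordinatewise. Throughout, $\epsilon\le 1/10$ is the reciprocal of an integer, and $O(\cdot)$ hides absolute constants unless stated otherwise.

### A. Scheduling Policies

A policy $\pi$ is centralized and may be randomized. It knows $\gamma$ and the past, but not the current channel state. Given weights $w_e>0$, its average age is
$$\overline A(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\sum_e w_e\,\mathbb E[A_e(t)],$$
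and the optimal average age is $\overline A^*=\inf_\pi\overline A(\pi)$.

### B. Stationary Policies

Let $v_e=w_e/\gamma_e$. By [2], the optimal peak age of a set $B$ of links is
$$P(B)=\min_{x\in\mathcal F}\sum_{e\in B}\frac{v_e}{x_e}.$$
Write $P=P(E)$, and let $f^*$ be its minimizer. The stationary policy that draws, in every slot, an activation set with marginals $f^*$ has average age $P$. Moreover,
$$P/2\le \overline A^*\le P; \tag{1}$$
see [2], or Lemma 4 below for the lower bound.

Without interference, the optimal peak age would be $\sum_e v_e$. We therefore say that interference is high when
$$\eta=\frac1P\sum_e v_e$$
is small.

High interference does not make the lower bound in (1) tight. To see this, let the links be the $N$-element subsets of $\{1,\dots,KN\}$, and allow links to be activated together if they all share an element. Take $w_e=\gamma_e=1$. Then $P=K|E|$ and $\eta=1/K$. In any $s$ slots, the fraction of links that are never activated is at least $\prod_{i<s}(1-N/(KN-i))$, which tends to $(1-1/K)^s$ as $N\to\infty$. Summing over $s$ gives $\overline A^*/P\to1$, however large $K$ is.

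## III. Random Thinning

We call $(\mathcal A,v)$ a *weighted network*. It determines $P$ and $f^*$. Define
$$\rho=\sup_{\gamma\in(0,1]^E}\frac{2\overline A^*}{P}\in[1,2],$$
where the weights that go with $\gamma$ are $w_e=v_e\gamma_e$. Thus, $\rho$ is close to 1 when the lower bound in (1) is nearly tight for all channel statistics.

Let $R_{\mathbf p}$ contain each link $e$ independently with probability $p_e$. We call this a *product set*, and write $R_p$ when every $p_e$ equals $p$. Define the *thinning ratio*
$$\sigma(p)=\frac{\mathbb E[P(R_p)]}{p^2P}.$$
Thinning removes all but a $p$ fraction of the terms in the peak age. A second factor of $p$ is gained if the surviving links can take over the capacity of the deleted ones. The following is our main result.

> **Theorem 1.** For any sequence of weighted networks, $\rho\to1$ if and only if $\sigma(p)\to1$ for every fixed $p\in(0,1)$.

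The proof is completed in Section V. It is convenient to work with a Lipschitz version of $\sigma$. For any positive $f\in\mathcal F$, set
$$P_f=\sum_e\frac{v_e}{f_e},\qquad c_e=\frac{v_e}{f_eP_f},\qquad T_e=\frac1{\gamma_ef_e}.$$
Then $c(E)=1$ and $w_e=P_fc_e/T_e$. Suppose each link asks for $z_e\ge0$ times its frequency $f_e$. The least unmet demand is
$$\Phi(z)=\min_{x\in\mathcal F}\sum_e c_e\Big(z_e-\frac{x_e}{f_e}\Big)_+. \tag{2}$$
The function $\Phi$ is convex and nondecreasing, and $|\Phi(z)-\Phi(z')|\le\sum_ec_e|z_e-z'_e|$. A minimizer can always be chosen with $x_e\le f_ez_e$. Define the *shortfall*
$$\delta_f(\mathbf p)=\mathbb E\big[\Phi(\mathbf 1_{R_{\mathbf p}}/\mathbf p)\big]\in[0,1],$$
and write $\delta$ for $\delta_{f^*}$. When $f=f^*$, first-order optimality gives
$$\sum_e c_e\,x_e/f_e\le1\quad\text{for all }x\in\mathcal F. \tag{3}$$

> **Lemma 1.** The shortfall $\delta_f(\mathbf p)$ is nonincreasing in each $p_e$. Furthermore,
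> $$1+\delta(p)^2\le\sigma(p)\le\Big(1+\sqrt{\delta(p)/p}\Big)^2.$$

*Proof:* See Appendix A. ∎

We next state the coupling lemma. Fix probabilities $q_e\in(0,1/2]$ and weights $y_e\ge0$. Number the links so that $y_1\ge y_2\ge\cdots$, and put $y_{|E|+1}=0$ and $[j]=\{1,\dots,j\}$. For a random set $C$, define
$$D_y(C)=\sum_j(y_j-y_{j+1})\,D\big(C\cap[j]\,\big\|\,R_{\mathbf q}\cap[j]\big),$$
where $D$ is the relative entropy of the two laws, in nats.

> **Lemma 2.** Let $C_1,\dots,C_k$ be independent random sets, with $\ln k\ge8$, and let $X$ be their union. Then $X$ can be coupled with the product set $Y$ that has the same marginals, so that
> $$\mathbb E[y(X\triangle Y)]\le k^{3/4}\sum_ey_eq_e+\frac{16}{\ln k}\sum_{i=1}^kD_y(C_i).$$
> If each $C_i$ is contained in a set distributed as $R_{\mathbf q}$, the right side is $O(1/\ln k)\sum_ey_e\,kq_e$.

*Proof:* See Appendix B. ∎

In the last statement, an adversary may inspect each sparse product set and pick an arbitrarily correlated subset of it. The union still looks like a product set, regardless of the number of links.

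## IV. Random-Phase Policy

We now construct a policy $\pi_\epsilon$ for any positive $f\in\mathcal F$. It asks each link for a delivery about once every $T_e$ slots, at an independent random phase. Set
$$k=2^{1/\epsilon^9},\qquad p_\epsilon=k^{-3/\epsilon^2}.$$

We first group the links by time scale. Consider the $\epsilon^{-2}$ residue classes of the nonnegative integers modulo $\epsilon^{-2}$. For one of them, call it $J$,
$$c\big(\{e: k^{3j}<T_e<k^{3j+3}\text{ for some }j\in J\}\big)\le\epsilon^2, \tag{4}$$
because different classes give disjoint sets of links. Let $1=\ell_0<\ell_1<\cdots$ list the number 1 and the numbers $k^{3j+1}$, $j\in J$. *Band* $b$ is
$$E_b=\{e:\ k^2\ell_b\le T_e\le\ell_{b+1}/k\}.$$
A link that is in no band either belongs to the set in (4) or has $T_e<k^2$.

Starting at slot 0, divide time into *$b$-rounds* of $\ell_b$ slots and *$b$-frames* of $k\ell_b$ slots. Since $\ell_{b+1}/\ell_b$ is a power of $k$ between $k$ and $1/p_\epsilon$, each $(b+1)$-round is a union of $b$-frames. For $e\in E_b$, define
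$$n_e=\Big\lceil\frac{(1+3\epsilon)T_e}{k\ell_b}\Big\rceil,\qquad N_e=n_ek\ell_b,\qquad q_e=\frac1{\epsilon^3kn_e},\qquad p_e=\frac{(1-\epsilon)\ell_b}{\epsilon T_e}.$$
These satisfy
$$n_e\ge k,\qquad kq_e\le1,\qquad p_\epsilon\le p_e\le1,\qquad \frac{T_e}{(1-\epsilon)^2}\le N_e\le(1+4\epsilon)T_e. \tag{5}$$

> **Random-Phase Policy $\pi_\epsilon$.** Steps 1–3 and 5 apply to every band $b$ and every $e\in E_b$.
>
> 1. Link $e$ draws a phase $\phi_e$ uniformly from $\{0,\dots,n_e-1\}$. It is *released* at the start of each $b$-frame whose index is $\phi_e$ modulo $n_e$.
> 2. It is *pending* throughout a $b$-frame if its latest release lies in the current $(b+1)$-round, and it received no mark between that release and the start of the frame.
> 3. At the start of each $b$-round, it is *selected* for that round with probability $q_e$. It is *awake* if it is both pending and selected.
> 4. In slot $t$, let $z_e(t)=1/p_e$ for awake links, and $z_e(t)=0$ for all other links. Let $x(t)$ be a minimizer in (2) with $x_e(t)\le f_ez_e(t)$, chosen as a fixed function of $z(t)$. With probability $1-\epsilon$, activate a random feasible set with marginals $x(t)$. Otherwise, the slot is a *backup slot*, and marginals $f$ are used.
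> 5. A delivery outside a backup slot gives the link a *true mark*. A selected link that gets no true mark is given a *false mark*, with the probability that makes its total chance of a mark in this slot exactly $\epsilon/\ell_b$.
>
> Every random choice uses fresh independent randomness.

Step 5 is well defined, because a true mark has probability $(1-\epsilon)\gamma_ex_e(t)\le(1-\epsilon)/(T_ep_e)=\epsilon/\ell_b$. Step 4 solves a linear program over $\mathcal F$ and decomposes its solution into activation sets. For rational data, both tasks reduce in polynomial time to finding a maximum-weight activation set [13], which is the operation used by the policies of [3].

False marks give each link, viewed alone, a fixed law. The next lemma shows that the correlations between links are harmless.

> **Lemma 3.** In every slot $t$, $\ \mathbb E[\Phi(z(t))]\le\delta_f(p_\epsilon)+O(\epsilon^4)$.

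*Proof:* See Appendix C. ∎

When the shortfall is small, it follows that most marks received by awake links are true, so most releases are soon followed by a delivery.

> **Theorem 2.** For any interference constraints, weights, and success probabilities, and any positive $f\in\mathcal F$,
> $$\overline A(\pi_\epsilon)\le\Bigg(\frac12+O\Big(\epsilon+\frac{\sqrt{\delta_f(p_\epsilon)}}{\epsilon}\Big)\Bigg)P_f.$$

*Proof:* See Appendix D. ∎

## V. Converse

In this section, $f=f^*$. We first note that a policy close to the lower bound must deliver almost periodically. Cut $\{0,\dots,n-1\}$ after each delivery of link $e$, and call the resulting intervals the *runs* of $e$.

> **Lemma 4.** For any policy $\pi$,
> $$\limsup_{n\to\infty}\sum_e\frac{c_e}{nT_e}\,\mathbb E\Big[\sum_{\text{runs }I\text{ of }e}(|I|-T_e)^2\Big]\le\frac{2\overline A(\pi)}P-1.$$

*Proof:* See Appendix E. ∎

A periodic policy need not serve random sets of links, since it may keep compatible links in phase. We rule this out by perturbing the periods at random. The ages at a few well-separated times then reveal the perturbation, so the set of links that are due together must have high entropy. Lemma 2 converts such sets into product sets.

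> **Theorem 3.** For every $\epsilon$ there is a number $g_\epsilon=2^{-O(1/\epsilon^2)}$ such that every weighted network with $\rho<1+g_\epsilon$ has $\delta(\epsilon)=O(\epsilon)$.

*Proof:* See Appendix F. ∎

The proof uses only channel vectors for which all the periods $T_e$ agree to within a factor $1+\epsilon$.

*Proof of Theorem 1:* By Lemma 1, for fixed $p$, $\sigma(p)\to1$ if and only if $\delta(p)\to0$. If this holds for every $p$, Theorem 2 with $f=f^*$ gives $\limsup\rho\le1+O(\epsilon)$ for every $\epsilon$. Conversely, if $\rho\to1$, then Lemma 1 and Theorem 3 give $\limsup\delta(p)\le\limsup\delta(\epsilon)=O(\epsilon)$ for every $\epsilon\le p$. ∎

The supremum over channels cannot be dropped from Theorem 1. Consider $n$ pairs of links, of which one pair may be active in each slot, and let $v_e=1$. With reliable channels, round robin has average age $n(n+1)$, while $P=2n^2$. However, $P(B)=\big(\sum_{\text{pairs }m}\sqrt{|B\cap m|}\big)^2$, so
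$$\sigma(p)\to\big(p+\sqrt2(1-p)\big)^2>1.$$
By Theorem 1, the lower bound is not asymptotically tight for this network under some other channel statistics.

## VI. Specific Interference Models

Under one-hop interference, the links are the edges of a multigraph and the activation sets are its matchings. Matroid constraints include the limit of $K$ active links simulated in [3], as well as nested limits on groups of links.

> **Theorem 4.** Consider a sequence of networks in each of which $\mathcal A$ consists of the matchings of a multigraph, the independent sets of a matroid, or the common independent sets of two matroids. Weights and success probabilities are arbitrary. If $\eta\to0$, then
> $$\overline A^*=\big(\tfrac12+o(1)\big)P,$$
> and $\pi_\epsilon$, with $f=f^*$ and $\epsilon\to0$ slowly enough, is asymptotically optimal.

*Proof:* See Appendix G. ∎

Next, let each link $e$ have a sender $s_e$ and a receiver $r_e$ in the plane, at distance $d_e\in[1,\Delta]$. Powers are equal, there is no noise term, and the path loss exponent $\alpha>2$ is fixed. A set $m$ is feasible at threshold $\beta$ if
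$$\sum_{e'\in m\setminus\{e\}}\Big(\frac{d_e}{|s_{e'}-r_e|}\Big)^{\alpha}\le\frac1\beta\quad\text{for all }e\in m.$$
Channel errors occur as before. We indicate the threshold by a subscript.

> **Theorem 5.** Fix $1<\beta_0<\beta_1$. Consider any sequence of placements, weights, and success probabilities with $\eta_{\beta_0}\ln(2\Delta)\to0$. Then, for all fixed $\beta'>\beta\ge\beta_0$,
> $$\overline A^*_\beta\le\big(\tfrac12+o(1)\big)P_{\beta'}.$$
> Furthermore,
> $$\int_{\beta_0}^{\beta_1}\Big(\frac{2\overline A^*_\beta}{P_\beta}-1\Big)\,d\beta\to0.$$

*Proof:* See Appendix G. ∎

The integrand is nonnegative. Hence the lower bound is asymptotically tight outside a set of thresholds of vanishing measure.

## VII. Conclusion

We showed that half the optimal peak age is asymptotically achievable as an average age, for all channel statistics, exactly when the optimal peak age scales quadratically under random thinning. One policy achieves it in all such networks. This closes the factor of two under high interference for one-hop and matroid constraints, and at most thresholds of the signal-to-interference model of Section VI.

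Our bounds do not depend on the network size, but they converge slowly, because $p_\epsilon$ is exponentially small in a power of $1/\epsilon$. We leave open whether a polynomial relation holds. We also leave open a characterization for a single fixed channel vector, for which our condition is only sufficient.

## Appendix

### A. Proof of Lemma 1

If $\mathbf p'\le\mathbf p$, we can obtain $R_{\mathbf p'}$ by thinning $R_{\mathbf p}$. The conditional mean of $\mathbf 1_{R_{\mathbf p'}}/\mathbf p'$ is then $\mathbf 1_{R_{\mathbf p}}/\mathbf p$. Jensen's inequality gives $\delta_f(\mathbf p)\le\delta_f(\mathbf p')$.

Now let $f=f^*$, and write $\langle h\rangle=p^{-1}\mathbb E\big[\sum_{e\in R_p}c_eh_e\big]$, so that $\langle1\rangle=1$. Let $x$ attain $P(R_p)$, and put $u_e=px_e/f_e$. Then $\sigma(p)=\langle1/u\rangle$, and $\langle u\rangle\le1$ by (3). Therefore,
$$\delta(p)^2\le\langle(1-u)_+\rangle^2\le\Big\langle\frac{(1-u)^2}{u}\Big\rangle=\langle1/u\rangle+\langle u\rangle-2\le\sigma(p)-1.$$

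For the upper bound, let $x$ instead attain $\Phi(\mathbf 1_{R_p}/p)$, with $u_e=px_e/f_e\le1$. Then $\delta(p)=\langle1-u\rangle$. For $a\in(0,1)$, use the frequencies $(1-a)x+af\in\mathcal F$. Convexity of the reciprocal gives
$$\sigma(p)\le\Big\langle\frac1{(1-a)u+ap}\Big\rangle\le\Big\langle\frac u{1-a}+\frac{1-u}{ap}\Big\rangle\le\frac1{1-a}+\frac{\delta(p)}{ap}.$$
Taking the infimum over $a$ yields the result. ∎

### B. Proof of Lemma 2

Let $\psi_{ie}=\mathbb P\big[e\in C_i\mid C_i\cap[e-1]\big]$. For fixed $e$, these variables are independent over $i$. Given all the sets $C_i\cap[e-1]$, link $e$ belongs to $X$ with probability
$$g_e=1-\prod_i(1-\psi_{ie}).$$

Reveal the links in order. At step $e$, draw a fresh uniform variable $V_e\in[0,1]$. Put $e$ in $X$ if $V_e\le g_e$, and in $Y$ if $V_e\le\mathbb E[g_e]$. Then draw the memberships of $e$ in the sets $C_i$ from their conditional law. This produces the correct law for $(C_1,\dots,C_k)$ and the required product law for $Y$. Moreover,
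$$\mathbb P[e\in X\triangle Y]=\mathbb E\big|g_e-\mathbb E[g_e]\big|.$$

Define $g'_e$ like $g_e$, but replace by zero every $\psi_{ie}$ that exceeds $k^{1/4}q_e$. Changing one of its $k$ independent arguments changes $g'_e$ by at most $k^{1/4}q_e$. By the Efron–Stein inequality, its standard deviation is at most $k^{3/4}q_e$.

Let $\mathrm{kl}$ denote binary relative entropy. For $\psi>k^{1/4}q$,
$$\mathrm{kl}(\psi\|q)\ge\psi\ln(\psi/q)-\psi+q\ge\psi\,\frac{\ln k}8.$$
Hence $0\le g_e-g'_e\le(8/\ln k)\sum_i\mathrm{kl}(\psi_{ie}\|q_e)$, and
$$\mathbb E\big|g_e-\mathbb E[g_e]\big|\le k^{3/4}q_e+\frac{16}{\ln k}\sum_i\mathbb E[\mathrm{kl}(\psi_{ie}\|q_e)].$$
The chain rule and summation by parts give $D_y(C_i)=\sum_ey_e\mathbb E[\mathrm{kl}(\psi_{ie}\|q_e)]$. This proves the first claim.

If $C_i$ is contained in a copy of $R_{\mathbf q}$, then $\mathbb P[C_i\cap[j]=B]\le\prod_{e\in B}q_e$. The likelihood ratio with respect to $R_{\mathbf q}\cap[j]$ is therefore at most $\prod_{e\le j}(1-q_e)^{-1}$, and the relative entropy is at most $2\sum_{e\le j}q_e$. Thus $D_y(C_i)\le2\sum_ey_eq_e$, which proves the second claim. ∎

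### C. Proof of Lemma 3

The proof has three parts.

**Part A: One frame.** Let $F$ be a $b$-frame. Let $\mathcal G_F$ consist of the phases, everything drawn before $F$, and the selections of bands above $b$ that are in force during $F$. Let $C_i$ be the set of links of $E_b$ marked in the $i$th $b$-round of $F$, and let $X^F=\bigcup_{i\le k} C_i$.

The sets $C_i$ are independent given $\mathcal G_F$. Indeed, $\mathcal G_F$ fixes the awake links of the bands above $b$, and the pending links of band $b$, throughout $F$. For $b'<b$, the status of a link of band $b'$ depends only on its phase and on events in the current $(b'+1)$-round, which lies inside the current $b$-round. So $C_i$ is a function of $\mathcal G_F$ and of the fresh randomness of its own round, including the channel states.

Each $C_i$ is contained in the set of links selected for its round, which is a product set with marginals $q_e$. By Step 5, a selected link is marked during the round with probability
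$$\theta_b=1-(1-\epsilon/\ell_b)^{\ell_b}\in[\epsilon(1-\epsilon/2),\epsilon].$$
Since $kq_e\le1$,
$$a_e:=\mathbb P[e\in X^F\mid\mathcal G_F]=1-(1-q_e\theta_b)^k\ge(1-\epsilon)\epsilon kq_e=\frac{1-\epsilon}{\epsilon^2n_e}. \tag{6}$$
Note that $a_e$ is deterministic.

**Part B: All frames that matter at time $t$.** Call a $b$-frame *relevant* if it lies in the $(b+1)$-round containing $t$ and precedes the $b$-frame containing $t$. The relevant frames of bands below $b$ lie in the $b$-round containing $t$. They therefore come after all relevant $b$-frames. In particular, all relevant frames are disjoint.

Call $e\in E_b$ *live* if its latest release lies in the $(b+1)$-round containing $t$. For a live link, let $\mathcal I_e$ be the set of relevant $b$-frames that start at or after this release. For other links, let $\mathcal I_e=\emptyset$. Liveness and $\mathcal I_e$ depend only on $\phi_e$, and $|\mathcal I_e|<n_e$. The awake set at time $t$ is
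$$W=\{e:\ e\text{ is live, selected at }t,\text{ and in no }X^F\text{ with }F\in\mathcal I_e\}.$$

For each relevant frame $F$, apply Lemma 2 conditionally on $\mathcal G_F$, with weights $y_e=c_e\mathbf 1\{F\in\mathcal I_e\}$. Generate the coupled set $Y^F$ from $\mathcal G_F$, $X^F$, and auxiliary randomness that the policy never sees. Given $\mathcal G_F$ and the sets $Y^{F'}$ of earlier frames, $Y^F$ is a product set with marginals $a_e$. Summing the bound of Lemma 2 over $F$, and using $n_ekq_e=\epsilon^{-3}$, we get
$$\sum_ec_e\,\mathbb P\big[e\in X^F\triangle Y^F\text{ for some }F\in\mathcal I_e\big]=O\Big(\frac{\epsilon^{-3}}{\ln k}\Big)=O(\epsilon^6). \tag{7}$$

List the phases, the sets $Y^F$, and the selections in force at time $t$, in the order in which they are generated. Each has a fixed product law given its predecessors, so they are mutually independent. Define $W'$ like $W$, with $Y^F$ in place of $X^F$. Then $W'$ is a product set.

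**Part C: Unmet demand.** For each $i\ge0$, at most one value of $\phi_e$ makes $e$ live with $|\mathcal I_e|=i$. By (5) and (6),
$$\mathbb P[e\in W']\le\frac{q_e}{n_e}\sum_{i\ge0}(1-a_e)^i=\frac{q_e}{n_ea_e}\le\frac{\ell_b}{\epsilon(1-\epsilon)N_e}\le p_e.$$
Put $p_e=1$ for links in no band. Monotonicity of $\Phi$ and Lemma 1 give
$$\mathbb E[\Phi(\mathbf 1_{W'}/\mathbf p)]\le\delta_f(\mathbf p)\le\delta_f(p_\epsilon).$$

A link is in $W\triangle W'$ only if its event in (7) occurs and it is selected at time $t$. That selection is drawn after the frames of $\mathcal I_e$, and has probability $q_e$. Also, $q_e/p_e\le\epsilon^{-2}$ by (5). Hence
$$\sum_e\frac{c_e}{p_e}\,\mathbb P[e\in W\triangle W']=O(\epsilon^4).$$
Since $z(t)=\mathbf 1_W/\mathbf p$, the Lipschitz property of $\Phi$ completes the proof. ∎

### D. Proof of Theorem 2

Write $\delta_0=\delta_f(p_\epsilon)$. Let $t$ be uniform on $\{0,\dots,n-1\}$ and independent of the system. We must bound $\sum_ec_e\mathbb E[A_e(t)]/T_e$ as $n\to\infty$, with the network fixed.

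Backup slots give link $e$ a delivery with probability $\epsilon/T_e$, independently in every slot. Thus,
$$\mathbb E[A_e(t)]\le T_e/\epsilon,\qquad \mathbb E[A_e^2(t)]\le2T_e^2/\epsilon^2. \tag{8}$$

**Part A: Links in no band.** If $T_e<k^2$, then $x_e/f_e\le k^2\le1/(2p_\epsilon)$ for every $x\in\mathcal F$. Such a link contributes at least $c_e/2$ to $\delta_0$. Together with (4), this shows that the links in no band have total $c$-weight at most $\epsilon^2+2\delta_0$. By (8), they contribute at most $\epsilon+2\delta_0/\epsilon$.

**Part B: Missed releases.** For $e\in E_b$, the *window* of a release consists of the first $\lfloor\epsilon n_e\rfloor$ $b$-frames from that release. Its length is $L_e\le\epsilon N_e$, so the windows of $e$ are disjoint. A release is *missed* if $e$ has no delivery in its window. In that case, one of the following occurs.

1. The window is not contained in one $(b+1)$-round. This happens at most $n/\ell_{b+1}\le n/(kT_e)$ times in the first $n$ slots.
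2. The link receives no mark in the window. By (6), this has probability $(1-a_e)^{\lfloor\epsilon n_e\rfloor}\le\exp(-1/(2\epsilon))=O(\epsilon^4)$.
3. The link receives a false mark in the window while awake.

Indeed, if the first two events fail, then the link is awake at its first mark, and this mark cannot be true. In slot $s$, the conditional probability that $e$ receives a false mark while awake is
$$\frac{1-\epsilon}{T_e}\Big(z_e(s)-\frac{x_e(s)}{f_e}\Big).$$
Multiplied by $c_eT_e$ and summed over $e$, this is at most $\Phi(z(s))$.

Let $\tau_e$ be the last release of $e$ at or before $t-L_e$. Let $\mu_e$ be the probability that it is missed or does not exist. Each release serves as $\tau_e$ for at most $N_e\le2T_e$ values of $t$. The three bounds and Lemma 3 give, summing over links in bands,
$$\sum_ec_e\mu_e\le2\delta_0+O(\epsilon^4)+o(1). \tag{9}$$

**Part C: Average age.** If $\tau_e$ exists and is not missed, then $A_e(t)\le t-\tau_e$. As $t$ advances, this difference cycles through $L_e,\dots,L_e+N_e-1$. On the remaining event, use (8) and the Cauchy–Schwarz inequality. We obtain
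$$\frac{\mathbb E[A_e(t)]}{T_e}\le\frac{L_e+N_e/2}{T_e}+\frac{\sqrt{2\mu_e}}\epsilon+o(1).$$
The first term is $1/2+O(\epsilon)$ by (5). Multiply by $c_e$ and sum, using $\sum_ec_e\sqrt{\mu_e}\le(\sum_ec_e\mu_e)^{1/2}$ and (9). Adding Part A, and noting that $\delta_0\le\sqrt{\delta_0}$, proves the theorem. ∎

### E. Proof of Lemma 4

On a run $I$, the age takes the values $1,\dots,|I|$. Hence $\sum_I|I|^2\le2\sum_{t<n}A_e(t)$, while $\sum_I|I|=n$. Let $x=n^{-1}\sum_{t<n}\mathbb E[\mathbf U(t)]\in\mathcal F$. Since the current channel state is unknown, the expected number of runs of $e$ is at most $1+n\gamma_ex_e$. Expanding the square,
$$\frac1{nT_e}\mathbb E\Big[\sum_I(|I|-T_e)^2\Big]\le\frac2{nT_e}\sum_{t<n}\mathbb E[A_e(t)]-2+\frac{x_e}{f_e}+\frac{T_e}n.$$
Multiply by $c_e$, sum over $e$, and use (3) and $c_e/T_e=w_e/P$. ∎

### F. Proof of Theorem 3

In this proof, set
$$L=\frac1\epsilon,\quad k=2^{12L},\quad K=Lk,\quad\Lambda=K^{L+1},\quad\xi=\frac1{K^2\Lambda},\quad g_\epsilon=\frac{\epsilon\xi^2}{4\Lambda}.$$
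Then $g_\epsilon=2^{-O(1/\epsilon^2)}$. Let $T\ge1/\min_ef_e$ be a multiple of $K^2$.

Draw independent uniform digits $d_{ei}\in\{0,\dots,K-1\}$, for $e\in E$ and $1\le i\le L$. Put
$$u_e=1-\sum_{i=1}^Ld_{ei}K^{-i-2},\qquad\gamma_e=\frac{u_e}{Tf_e},\qquad w_e=v_e\gamma_e.$$
The vectors $f$ and $c$ do not depend on the digits, and $T_e=T/u_e\in[T,(1+2K^{-2})T]$. For each of the finitely many digit vectors, run a policy with $2\overline A(\pi)/P<1+g_\epsilon$. Probabilities and entropies below include the randomness of the digits.

**Part A: Most links are locally periodic.** Let $t$ be independent and uniform on $\{0,\dots,n-1\}$. Call a run $I$ of $e$ *regular* if $\big||I|-T_e\big|\le\xi T_e$. Call $e$ *good* if every run of $e$ that meets $[t,t+\Lambda T]$ is regular and is not the last run. Let $\nu_e$ be the probability that $e$ is not good.

An irregular run meets this interval for at most
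$$|I|+\Lambda T\le\frac{(\Lambda+2)(|I|-T_e)^2}{\xi^2T_e}$$
values of $t$. A regular last run meets it for a number of values that is bounded independently of $n$. By Lemma 4, we can fix $n$ so large that
$$\sum_ec_e\nu_e\le\epsilon. \tag{10}$$

**Part B: The ages have high entropy.** Quantize the ages as
$$Z_e(s)=\min\big\{K-1,\lfloor KA_e(s)/T_e\rfloor\big\}.$$
Let $t_0=t$, and $t_i=t+K^{i+1}T$ for $1\le i\le L$.

Suppose that $e$ is good. Then $KA_e(t_i)/T_e-Z_e(t_i)\in[0,2]$ for all $i$. For $i\ge1$, the difference $A_e(t_i)-A_e(t_0)$ equals $K^{i+1}T$ minus the total length of the runs ending in $[t_0,t_i)$. There are at most $3\Lambda$ such runs, and all are regular. Modulo $K$, the number $K(A_e(t_i)-A_e(t_0))/T_e$ is therefore within $3K\Lambda\xi\le1$ of $K^{i+2}u_e$. The latter is within 1 of $-d_{ei}$, modulo $K$. It follows that $Z_e(t_0)-Z_e(t_i)$ is within 4 of $d_{ei}$, modulo $K$.

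Thus, when $e$ is good, its quantized ages leave at most 9 possibilities for each digit. Writing $H$ for entropy,
$$H\big(d_{e1},\dots,d_{eL}\mid Z_e(t_0),\dots,Z_e(t_L)\big)\le\ln2+L\ln9+\nu_eL\ln K.$$

Number the links so that $c_1\ge c_2\ge\cdots$. For a random vector $Z$, define
$$H_c(Z)=\sum_j(c_j-c_{j+1})H(Z_1,\dots,Z_j).$$
The digits of the first $j$ links have entropy $jL\ln K$. Subadditivity gives
$$jL\ln K\le\sum_{i=0}^LH\big(Z_1(t_i),\dots,Z_j(t_i)\big)+L\sum_{e\le j}(\ln18+\nu_e\ln K).$$
Multiply by $c_j-c_{j+1}$, sum over $j$, and use (10). For some $i$, which we now fix,
$$H_c(Z(t_i))\ge(1-2\epsilon)\ln K-3.$$

Let $a$ be independent and uniform on $\{0,\dots,K-1\}$, and define
$$C=\{e:Z_e(t_i)=a\}.$$
On each prefix of the links, the $K$ level sets determine $Z(t_i)$. Since conditioning on $a$ cannot increase entropy, $H_c(Z(t_i))\le KH_c(\mathbf 1_C)$. Each link lies in $C$ with probability exactly $1/K$, and the binary entropy of $1/K$ is at most $(\ln K+1)/K$. Taking $q_e=1/K$, we obtain
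$$D_c(C)\le\frac{\ln K+1}K-H_c(\mathbf 1_C)\le\frac{2\epsilon\ln K+4}K. \tag{11}$$

**Part C: The set $C$ can be served nearly $K$ times faster.** Let $e\in C$ be good, and let $I$ be its run containing $t_i$. It has a delivery in slot $t_i+s$, where $s=|I|-A_e(t_i)\ge0$. Regularity, the bounds on $T_e$, and $Z_e(t_i)=a$ imply
$$\Big(1-\frac{a+1}K\Big)T-\frac{2T}{K^2}\le s\le\Big(1-\frac aK\Big)T+\frac{4T}{K^2}.$$
Let $J_a$ be the set of nonnegative integers in this range. It does not depend on $e$, and $|J_a|\le(1+7/K)T/K$.

Let $\mathcal G$ consist of the digits, $t$, $a$, and the ages at time $t_i$. It determines $C$. Put
$$x=\frac1{|J_a|}\sum_{s\in J_a}\mathbb E[\mathbf U(t_i+s)\mid\mathcal G]\in\mathcal F.$$
The channel state in slot $t_i+s$ is independent of $\mathcal G$ and the decision in that slot. So $\gamma_e|J_a|x_e$ is the conditional expected number of deliveries of $e$ in these slots. For $e\in C$, this is at least $\mathbb P[e\text{ good}\mid\mathcal G]$, and hence
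$$x_e/f_e\ge(K-7)\,\mathbb P[e\text{ good}\mid\mathcal G].$$
Since $a$ is independent of the system, $\mathbb P[e\in C,\ e\text{ not good}]=\nu_e/K$. Using $x$ in (2) gives
$$\mathbb E[\Phi(K\mathbf 1_C)]\le\frac7K+\sum_ec_e\nu_e\le2\epsilon. \tag{12}$$

**Part D: Passing to a product set.** Let $X$ be the union of $k$ independent copies $C_1,\dots,C_k$ of $C$. As $k/K=\epsilon$, we have $\mathbf 1_X/\epsilon\le k^{-1}\sum_jK\mathbf 1_{C_j}$. Monotonicity, convexity, and (12) give $\mathbb E[\Phi(\mathbf 1_X/\epsilon)]\le2\epsilon$.

Every marginal of $X$ equals $p=1-(1-1/K)^k\in[\epsilon-\epsilon^2/2,\epsilon]$. By Lemma 2 and (11), we can couple $X$ with a copy $Y$ of $R_p$ so that
$$\mathbb E[c(X\triangle Y)]\le\epsilon k^{-1/4}+\frac{16\epsilon(2\epsilon\ln K+4)}{\ln k}=O(\epsilon^2).$$
Here we used $\ln K\le2\ln k$ and $\ln k\ge8/\epsilon$. Finally, Lemma 1 and the Lipschitz property give
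$$\delta(\epsilon)\le\delta(p)\le\mathbb E[\Phi(\mathbf 1_X/\epsilon)]+\frac{\mathbb E[c(X\triangle Y)]}\epsilon+\Big(1-\frac p\epsilon\Big)=O(\epsilon).\qquad∎$$

### G. Proofs of Theorems 4 and 5

We begin with a common reduction. Fix $p\in(0,1)$, $\lambda\in(0,1]$, and a positive $f\in\mathcal F$. Since $\sum_ec_ef_e=\sum_ev_e/P_f\le\eta$, the links with $f_e>p\lambda$ have $c$-weight at most $\eta/(p\lambda)$. Let $Y$ contain each of the other links independently with probability $f_e/\lambda\le p$, and put $\tilde f=\lambda\mathbf 1_Y$. By Lemma 1 and the Lipschitz property,
$$\delta_f(p)\le\frac\eta{p\lambda}+\mathbb E[\Phi(\tilde f/f)]. \tag{13}$$
For any set $B$ containing $e$, a variance computation gives
$$\mathbb E\big[(\tilde f(B)-f(B))_+^2\,\big|\,e\in Y\big]\le\lambda f(B)+\lambda^2. \tag{14}$$
If deleting some links from $\tilde f$, and dividing the rest by $1+2\epsilon$, always gives a point of $\mathcal F$, then
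$$\mathbb E[\Phi(\tilde f/f)]\le2\epsilon+\max_e\mathbb P[e\text{ is deleted}\mid e\in Y]. \tag{15}$$

For Theorem 4, take $f=f^*$ and $\lambda=\sqrt\eta$. We show that $\mathbb E[\Phi(\tilde f/f)]\le O(\epsilon)+o(1)$ for every $\epsilon$. Then (13) gives $\delta(p)\to0$ for every $p$, and the theorem follows from Theorem 2 and (1).

**Matchings.** By Edmonds' theorem [14], a vector $x\ge0$ is in $\mathcal F$ exactly when its load at each node is at most 1, and its load inside each odd node set $O$ is at most $(|O|-1)/2$.

For each link $e$, consider three sets $B$: the links at its first endpoint, those at its second endpoint, and those joining the two. Delete $e$ if $\tilde f(B)>f(B)+\epsilon^2$ for any of them. Since $f(B)\le1$, (14) bounds the conditional probability of deletion by $6\lambda/\epsilon^4=o(1)$.

After the deletions, every node has load at most $1+\epsilon^2$. An odd set with $|O|\le1/\epsilon$ has load at most $(|O|-1)/2+\binom{|O|}2\epsilon^2$. A larger one has load at most $(1+\epsilon^2)|O|/2$. Both quantities are at most $(1+2\epsilon)(|O|-1)/2$, so (15) applies.

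**Matroids.** This is a sampling argument in the spirit of [15]. Let $r$ be the rank function, so that $\mathcal F=\{x\ge0:x(B)\le r(B)\text{ for all }B\}$. Define the excess
$$\Gamma(B)=\max_{B'\subseteq B}\big(\tilde f(B')-(1+2\epsilon)r(B')\big).$$
The set $\{x\in(1+2\epsilon)\mathcal F:x\le\tilde f\}$ is a polymatroid with rank function $\tilde f(B)-\Gamma(B)$ [14]. Order the links by decreasing $c_e/f_e$. The greedy vertex $x$ for this order satisfies $(\tilde f-x)(B)=\Gamma(B)$ for every prefix $B$.

The maximum defining $\Gamma(B)$ is attained at a subset of $Y\cap B$. If $I$ is a basis of that subset, then
$$\Gamma(B)/\lambda\le|Y\cap\operatorname{span}I|-(1+2\epsilon)|I|/\lambda.$$
For a fixed independent set $I$, we have $f(\operatorname{span}I)\le|I|$. Using $\exp(\epsilon)-1\le\epsilon+\epsilon^2$,
$$\mathbb E\big[\mathbf 1\{I\subseteq Y\}\exp(\epsilon|Y\cap\operatorname{span}I|)\big]\le\exp\Big(\epsilon|I|+\frac{(\epsilon+\epsilon^2)|I|}\lambda\Big)\prod_{e\in I}\frac{f_e}\lambda.$$
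Put $\omega=\exp(1-\epsilon^2/\lambda)$. Summing over $I\subseteq B$ gives
$$\mathbb E\big[\exp(\epsilon\Gamma(B)/\lambda)\big]\le\prod_{e\in B}(1+\omega f_e/\lambda)\le\exp\big(\omega f(B)/\lambda\big).$$
By Jensen's inequality, $\mathbb E[\Gamma(B)]\le\omega f(B)/\epsilon$. Summation by parts over the prefixes yields
$$\mathbb E\Big[\sum_e\frac{c_e}{f_e}(\tilde f_e-x_e)\Big]\le\frac\omega\epsilon=o(1).$$
Using $x/(1+2\epsilon)$ in (2) gives $\mathbb E[\Phi(\tilde f/f)]\le2\epsilon+\omega/\epsilon$.

For two matroids, $\mathcal F$ is the intersection of their polytopes [14]. The coordinatewise minimum of the two vectors just constructed lies in $\mathcal F$, and its unmet demand is at most the sum of theirs. This proves Theorem 4. ∎

**Signal-to-interference model.** Constants may now depend on $\alpha$ and on the fixed thresholds. Let $f\in\mathcal F_{\beta'}\subseteq\mathcal F_\beta$ be peak age optimal at threshold $\beta'$, so that $P_f=P_{\beta'}$. We bound its shortfall in $\mathcal F_\beta$. Note that $\eta=\eta_\beta\le\eta_{\beta_0}$.

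Let $e\ne e'$ belong to a set $m\in\mathcal A_{\beta'}$, and put $\kappa=\beta_0^{1/\alpha}>1$. Feasibility gives $|s_{e'}-r_e|\ge\kappa d_e$, and
$$\kappa d_{e'}\le|s_e-r_{e'}|\le2|s_{e'}-r_e|+d_{e'}.$$
So $|s_{e'}-r_e|$ is at least a positive constant times $\max\{d_e,d_{e'}\}$.

For a small constant $\zeta$, the *type* of a link consists of $j=\lfloor\log_2d_e\rfloor$ and the squares that contain its sender and its receiver in a grid of side $\zeta2^j$. If $\zeta$ is small enough, the distance bounds have two consequences. First, $m$ contains at most one link of each type. Second, replacing links of $m$ by links of the same types changes every interference term by a factor $1+O(\zeta)\le\beta'/\beta$, and so gives a set in $\mathcal A_\beta$. Draw $m$ with marginals $f$, and make such replacements at random. This shows that, for $x\ge0$,
$$x(B)\le f(B)\text{ for all types }B\quad\Longrightarrow\quad x\in\mathcal F_\beta. \tag{16}$$

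Next, color each type by $j$ and by the coordinates of its two squares modulo a large constant $N$. This uses $\chi=O(\ln(2\Delta))$ colors. Distinct types of one color have distinct sender squares, since their links are shorter than $2^{j+1}$. These squares lie on a lattice of spacing $N\zeta2^j$. As $\alpha>2$, a set with one link from each type of a given color has interference sums $O((N\zeta)^{-\alpha})$, and is feasible for large $N$. Choosing a color uniformly shows that, for $x\ge0$,
$$x(B)\le1/\chi\text{ for all types }B\quad\Longrightarrow\quad x\in\mathcal F_\beta. \tag{17}$$

Delete every type $B$ with $\tilde f(B)>(1+\epsilon)f(B)+\epsilon/\chi$. By (16) and (17), the remainder lies in $(1+2\epsilon)\mathcal F_\beta$. By (14), the conditional probability of deletion is at most $(\lambda\chi+\lambda^2\chi^2)/\epsilon^2$. Take $\lambda=\sqrt{\eta/\chi}$. Since $\eta\chi\to0$, (13) and (15) give $\delta_f(p)\to0$ for every $p$. Theorem 2 now proves the first claim of Theorem 5.

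For the second claim, we use a fractional form of signal strengthening [16]. Keep each link of a set in $\mathcal A_\beta$ independently with probability $\beta/(2\beta')$, and then remove the links that violate threshold $\beta'$. By Markov's inequality, each link survives with probability at least $\beta/(4\beta')$. Hence
$$P_\beta\le P_{\beta'}\le4(\beta'/\beta)P_\beta.$$
For $h\in(1,2]$, cancellation in the integral gives
$$\int_{\beta_0}^{\beta_1}\ln\frac{P_{h\beta}}{P_\beta}\,\frac{d\beta}\beta\le\ln h\cdot\ln\frac{P_{2\beta_1}}{P_{\beta_0}}=O(\ln h).$$
By the first claim, the positive part of $\ln(2\overline A^*_\beta/P_{h\beta})$ tends to zero for each $\beta$. It is at most $\ln2$ by (1). Dominated convergence therefore gives
$$\limsup\int_{\beta_0}^{\beta_1}\ln\frac{2\overline A^*_\beta}{P_\beta}\,\frac{d\beta}\beta=O(\ln h).$$
Letting $h\downarrow1$, and using $0\le u-1\le2\ln u$ for $u\in[1,2]$, completes the proof. ∎
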